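\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\reg}{\mathrm{regret}}
\newcommand{\tO}{\tilde O}

\title{The Price of Correlated Arms\\ in Generalized Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of generalized linear contextual bandits in which each of $N$ arms has a regular context distribution on $\R^d$, such as the uniform law on a ball or a truncated isotropic normal law, while the dependence between arms is arbitrary. Under a margin condition with constant $h$, the minimax regret over $T$ rounds is, up to logarithmic factors,
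\[
\min\Big\{\sqrt{dT},\ hd+\min\big\{hN^2,\,(hT)^{1/3}\big\}\Big\}.
\]
Thus a logarithmic regret bound must depend quadratically on the number of arms. This disproves the $\tO(hd)$ bound stated for this setting by Kim, Lee and Paik (2023): no algorithm attains it. On the other hand, the extra cost is additive and free of the dimension, because choosing among $N$ arms can suppress only $O(\log N)$ directions of a log-concave law. One efficient algorithm attains the upper bound for every log-concave marginal, without knowing the context distribution or the margin. The characterization extends to all concave margin profiles.
\end{abstract}

\section{Introduction}

A contextual bandit learner sees one context vector per arm, pulls an arm, and observes the reward of that arm only. In a generalized linear bandit (GLB), the mean reward is a known function of the inner product between the context and an unknown $\beta^*\in\R^d$. With $N$ arms and $T$ rounds, the worst-case regret is $\sqrt{dT}$ up to logarithms, and $N$ enters only through $\log N$. Much smaller regret is possible when the contexts are random and near ties are rare. The latter requirement is the margin condition: the gap between the two best arms is at most $\rho$ with probability at most $h\rho$.

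Most fast rates also restrict the \emph{joint} law of the $N$ contexts, for example through independence or through the covariance of the optimal arm. These restrictions are hard to justify when all contexts in a round are built from the same user. Kim, Lee and Paik (2023) proposed to assume regularity of the \emph{marginal} laws only and to allow any correlation between arms. For uniform and truncated normal marginals, they state a regret bound of order $hd\log(NT)\log T$. They leave lower bounds open.

This paper finds the optimal rate in that setting. Up to logarithmic factors, it is
\begin{equation}\label{eq:main}
\min\Big\{\sqrt{dT},\ hd+\min\big\{hN^2,\,(hT)^{1/3}\big\}\Big\}.
\end{equation}
If $N\le\sqrt d$, no dependence between arms can push the regret above $\tO(hd)$. If $N\gg\sqrt d$, the regret grows like $\sqrt{dT}$ until $T=h^2d$ and stays near $hd$ until $T=h^2d^3$. It then grows again, like $(hT)^{1/3}$, and settles near $hN^2$ at $T=h^2N^6$.

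\begin{table}[t]
\centering\small
\caption{Main orders of regret under the margin condition, with uniform marginals and arbitrarily correlated arms. Logarithms and link constants are omitted.}
\begin{tabular}{|l|c|c|}\hline
\textbf{Method}&\textbf{Regret}&\textbf{Model}\\\hline
\texttt{SupCB-GLM} (Li, Lu and Zhou 2017)&$\sqrt{dT}$&GLM\\\hline
\texttt{OFUL} (analysis of Hamidi and Bayati 2020)&$d^{4/3}(hT)^{1/3}$&Linear\\\hline
Smallest-eigenvalue arguments (Section 3)&$h\,\mathrm{poly}(d)\,\mathrm{poly}(N)$&Linear\\\hline
\texttt{DDRTS-GLM} (Kim, Lee and Paik 2023)&$hd$ (disproved here)&GLM\\\hline
\texttt{PRE-GLM} (Theorem~\ref{thm:upper})&\eqref{eq:main}&GLM\\\hline
Lower bound (Theorem~\ref{thm:lower})&\eqref{eq:main}&GLM\\\hline
\end{tabular}
\end{table}

The paper makes four contributions.
\begin{itemize}
\item We bound the whole spectrum of the covariance of a context selected by an arbitrary rule (Lemma~\ref{lem:selection}). With a truncated elliptical potential lemma (Lemma~\ref{lem:potential}), this leaves only logarithmically many directions that need deliberate exploration.
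\item We give an algorithm that attains \eqref{eq:main} and adapts to every margin profile (Theorem~\ref{thm:upper}). It needs no assumption on the joint law of the arms.
\item We prove a matching lower bound for every spherically symmetric log-concave marginal (Theorem~\ref{thm:lower}). To our knowledge, it is the first lower bound that is polynomial in $N$ for such marginals in a fixed dimension.
\item We show that $hN^2$ multiplies $\log T$, even when the contexts are fixed orthogonal transforms of one user vector in $\R^3$ (Theorem~\ref{thm:rotation}).
\end{itemize}

\section{Generalized linear contextual bandit problem}

Let $d,N\ge2$. In round $t$ the learner observes $\cX_t=(X_{1,t},\dots,X_{N,t})$ and selects $a_t\in[N]$. Write $x_t=X_{a_t,t}$. Given the past, the contexts and $a_t$, the reward $Y_t$ has density $\exp\{y\theta-b(\theta)\}$ with respect to a fixed measure, where $\theta=x_t^\top\beta^*$. Put $\mu=b'$ and $\eta_t=Y_t-\mu(x_t^\top\beta^*)$. The history $\cH_t$ consists of the first $t$ complete rounds. The regret is
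\[
\reg(t)=\max_i\mu(X_{i,t}^\top\beta^*)-\mu(x_t^\top\beta^*),\qquad R(T)=\sum_{t=1}^T\reg(t).
\]
Let $\Delta_t$ be the difference between the largest and second largest of the $N$ mean rewards, with $\Delta_t=0$ for a tie. We write $\|x\|_A^2=x^\top Ax$.

\section{Related works}

Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020) obtained logarithmic or polylogarithmic regret under a margin condition when the arms share one context and have separate coefficients. For two arms, Song and Zhou (2022) identified the rate $d\log T$ and left the optimal dependence on the number of arms open. These works assume that the contexts on which an arm is optimal have a nondegenerate covariance. Without such an assumption, the general bound of Hamidi and Bayati (2020) gives $T^{1/3}$ times a power of $d$; see also Kato and Ito (2024).

Random arm-specific contexts can make exploration unnecessary. Kannan et al.\ (2018), Oh, Iyengar and Zeevi (2021), and Kim and Oh (2024) prove results of this kind under conditions on the joint law. Han et al.\ (2020) study $\sqrt{dT}$ regret with correlated arms and Gaussian marginals. Closest to our analysis, Li, Yang and Narisetty (2021) and Chakraborty, Roy and Tewari (2023) combine marginal anti-concentration with a union bound over arms. This controls the smallest eigenvalue of the design and multiplies the regret by a power of $N$. The bound on $\lambda_1$ in Lemma~\ref{lem:selection} is their argument. Our additive rate comes from controlling the other eigenvalues too.

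Several components of our algorithm are known. Elimination in batches, and the analysis of maximum-uncertainty sampling by monotonicity, appear in Ruan, Yang and Zhou (2021), Zanette et al.\ (2021), and Yu and Oh (2026). Dimension-free GLM confidence bounds for fixed designs are due to Li, Lu and Zhou (2017) and Jun et al.\ (2021). Collecting pilot samples on demand follows Sawarni et al.\ (2024) and Bae and Lee (2026).

\section{Proposed methods}

\subsection{A pilot--refit estimator}

Let $S\ge1$ be a known bound on $\|\beta^*\|_2$, and let $\kappa=\min_{|z|\le S}\mu'(z)$. Set
\[
\Lambda=10\log(2dNT),\quad r=2S+\frac{\sqrt{3d\Lambda}}{\kappa},\quad
\omega=\frac{2(\sqrt{2\Lambda}+3S)}{\kappa},\quad \epsilon^2=\frac{\kappa^2}{2\Lambda\omega^2}.
\]
Epoch $m\ge0$ consists of the rounds $2^m\le t<2^{m+1}$. During an epoch, the rounds played so far are split into two sets. The set $\cP$ contains all earlier epochs and the \emph{pilot rounds} of the current epoch. The set $\cE$ contains the remaining rounds. We maintain
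\[
V=I+\sum_{s\in\cP}x_sx_s^\top,\qquad U=I+\sum_{s\in\cE}x_sx_s^\top .
\]
At the end of epoch $m$, let $\breve\beta$ maximize the likelihood of the rounds in $\cP$ over $\|\beta\|_2\le S$. With $G=I+V/r^2$, define
\begin{equation}\label{eq:refit}
\begin{split}
\widehat\beta_m&=\arg\min_{\beta\in\R^d}\ \sum_{s\in\cE}\{b(x_s^\top\beta)-Y_sx_s^\top\beta\}+\tfrac12\|\beta-\breve\beta\|_G^2,\\
W_m&=G+\sum_{s\in\cE}x_sx_s^\top=U+V/r^2 .
\end{split}
\end{equation}
Every reward observed so far enters $\widehat\beta_m$. We call the epoch \emph{accepted} if
\begin{equation}\label{eq:test}
\sum_{s\in\cE}\ell_s^2\le\kappa^2/\omega^2,\qquad\text{where }\ell_s=\|x_s\|^2_{W_m^{-1}} .
\end{equation}

\subsection{Pilot--refit elimination algorithm}

For a tuple $\cX=(X_1,\dots,X_N)$, we define sets of surviving arms recursively, starting from $A_0(\cX)=[N]$. Let
\[
u_m(\cX)=\max_{i\in A_m(\cX)}\|X_i\|^2_{W_m^{-1}} .
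\]
If epoch $m$ is not accepted, put $A_{m+1}=A_m$. Otherwise put
\begin{equation}\label{eq:elim}
A_{m+1}(\cX)=\Big\{i\in A_m(\cX):X_i^\top\widehat\beta_m\ge\max_{j\in A_m(\cX)}X_j^\top\widehat\beta_m-2\omega\sqrt{u_m(\cX)}\Big\}.
\end{equation}

\begin{algorithm}[t]
\caption{Pilot--Refit Elimination for GLBs (\texttt{PRE-GLM})}
\begin{algorithmic}[1]
\FOR{$m=0,1,2,\dots$}
\STATE Set $\cP=\{1,\dots,2^m-1\}$ and $\cE=\emptyset$
\FOR{each round $t\le T$ of epoch $m$}
\IF{$\max_{i\in[N]}\|X_{i,t}\|_{V^{-1}}>\epsilon/r$}
\STATE Play a maximizer and add $t$ to $\cP$ (pilot round)
\ELSE
\STATE Play $a_t\in\arg\max_{i\in A_m(\cX_t)}\|X_{i,t}\|_{U^{-1}}$ and add $t$ to $\cE$
\ENDIF
\ENDFOR
\STATE Compute \eqref{eq:refit}, check \eqref{eq:test}, and define $A_{m+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm solves two convex programs per epoch and uses $O(Nd^2\log T)$ operations per round. Restarting with doubled horizons removes the need to know $T$.

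\section{Regret analysis}

Throughout, $\tO$ hides a fixed polynomial in $\Lambda$, $S$ and $1/\kappa$. The constants $c,C>0$ may change from line to line. They are absolute in the upper bound and may depend on $\kappa$ in the lower bounds. The cited facts (F1)--(F6) are stated in Appendix~\ref{app:facts}.

\subsection{A regret bound of \texttt{PRE-GLM}}

\begin{assumption}[Boundedness]
$\|X_{i,t}\|_2\le1$ and $\|\beta^*\|_2\le S$.
\end{assumption}
\begin{assumption}[Mean function]
$0<\mu'\le1$ and $|\mu''|\le1$ on $\R$.
\end{assumption}
\begin{assumption}[Contexts]
The tuples $\cX_t$ are i.i.d. Each $X_{i,t}$ has the same law $Q$, which has a log-concave density. The joint law of $X_{1,t},\dots,X_{N,t}$ is otherwise arbitrary.
\end{assumption}
\begin{assumption}[Margin profile]
$\Pp(\Delta_t\le\rho)\le F(\rho)$ for all $\rho>0$, where $F:(0,\infty)\to[0,1]$ is nondecreasing.
\end{assumption}

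Assumption 2 covers the Gaussian linear model and all nondegenerate families with rewards in $[0,1]$, including the logistic model. It makes $\eta_t$ conditionally $1$-sub-Gaussian. It also bounds the Kullback--Leibler divergence between the reward laws at $\theta$ and $\theta'$ by $(\theta-\theta')^2/2$. The usual margin condition is $F(\rho)=\min\{1,h\rho\}$, and $F\equiv1$ imposes nothing.

Let $M=\E_Q[XX^\top]$, and define
\[
\Psi_T(F)=\sup_{\rho>0}\ \min\left\{T\rho F(\rho),\ \frac{dF(\rho)+\min\{1,N^2F(\rho)\}}{\rho}\right\}.
\]

\begin{thm}\label{thm:upper}
Under Assumptions 1--4, \texttt{PRE-GLM} satisfies
\[
\E R(T)=\tO\Big(\Psi_T(F)+d+d^2\sqrt{\lambda_{\max}(M)}\Big).
\]
\end{thm}

The algorithm uses neither $Q$ nor $F$, and the bound does not involve $\lambda_{\min}(M)$.

\subsection{Key derivations for the regret bound}

However an arm is selected, the probability that its context lies in a set $B$ is at most $\sum_i\Pp(X_{i,t}\in B)=NQ(B)$. The first lemma converts this domination into spectral information.

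\begin{lem}[Spectrum of a selected context]\label{lem:selection}
Let $Q$ have a log-concave density with $\E_Q[XX^\top]=I$. Let $\nu\le KQ$ be a probability measure, where $K\ge2$. The eigenvalues $\lambda_1\le\dots\le\lambda_d$ of $\Sigma=\E_\nu[XX^\top]$ satisfy
\[
\lambda_1\ge cK^{-2},\qquad \lambda_{j+1}\ge cK^{-2/j}\quad(1\le j<d).
\]
Hence at most $\lceil\log K\rceil$ eigenvalues are below $ce^{-2}$, and $\tr\Sigma^{-1}\le C(d+K^2)$.
\end{lem}

\begin{proof}
Let $v$ be a unit eigenvector for $\lambda_1$. Markov's inequality and (F3) give
\[
\tfrac12\le\nu\big(|v^\top X|\le\sqrt{2\lambda_1}\big)\le CK\sqrt{\lambda_1}.
\]

The span of the first $j+1$ eigenvectors contains a $j$-dimensional subspace orthogonal to the mean of $Q$. Let $\Pi$ be the projection onto it. Under $Q$, the vector $\Pi X$ is centered and log-concave with identity covariance, so by (F1) its density is at most $C^j$. Under $\nu$, we have $\E\|\Pi X\|_2^2\le j\lambda_{j+1}$. A ball of radius $\sqrt{2j\lambda}$ in $\R^j$ has volume at most $(4\pi e\lambda)^{j/2}$. Therefore
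\[
\tfrac12\le\nu\big(\|\Pi X\|_2^2\le2j\lambda_{j+1}\big)\le K(C\lambda_{j+1})^{j/2},
\]
which is the second bound. The consequences follow because $K^{2/j}\le e^2$ for $j\ge\log K$, and so $\sum_{j<d}K^{2/j}\le K^2+K\log K+e^2d$.
\end{proof}

The usual elliptical potential lemma charges for all $d$ directions. The following version charges only for the weak ones.

\begin{lem}[Truncated elliptical potential lemma]\label{lem:potential}
Let $B_0\succeq I$ have at most $k$ eigenvalues below $\tau\ge1$. Let $B_j=B_{j-1}+z_jz_j^\top$ with $\|z_j\|_2^2\le D$. For $4D/\tau\le y\le1$,
\[
\#\big\{j:\|z_j\|^2_{B_{j-1}^{-1}}>y\big\}\le\frac{4k\log\tau}{y}.
\]
\end{lem}

\begin{proof}
The function $\Phi(B)=\sum_i\log\min\{\lambda_i(B),\tau\}$ is concave and nondecreasing, since it is the trace of a concave nondecreasing scalar function. If $B=\sum_i\lambda_iv_iv_i^\top$, one supergradient at $B$ is
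\[
\sum_{i:\lambda_i<\tau}\lambda_i^{-1}v_iv_i^\top\succeq B^{-1}-\tau^{-1}I .
\]
Let $j$ be a counted index and put $q=\|z_j\|^2_{B_{j-1}^{-1}}>y$. The supergradient inequality at $B_j$ gives
\[
\Phi(B_j)-\Phi(B_{j-1})\ge\|z_j\|^2_{B_j^{-1}}-\frac D\tau=\frac q{1+q}-\frac D\tau\ge\frac y4 .
\]
All other increments are nonnegative, and the total increase is at most $k\log\tau$.
\end{proof}

The next two lemmas are proved in Appendix~\ref{app:upper}.

\begin{lem}[Prediction error]\label{lem:prediction}
With probability at least $1-T^{-2}$, for every accepted epoch $m$ and all $i\in[N]$ and $t\in[T]$,
\[
|X_{i,t}^\top(\widehat\beta_m-\beta^*)|\le\omega\|X_{i,t}\|_{W_m^{-1}} .
\]
\end{lem}

\begin{lem}[Tail of the confidence width]\label{lem:width}
There are numbers $n_0=\tO(d^2)$, $a=\tO(d)$ and $a'=\tO(d+N^2)$ with the following properties.
\begin{enumerate}
\item[(i)] With probability at least $1-T^{-2}$, every epoch with $2^m\ge n_0$ has $\tO(d)$ pilot rounds and, if completed, is accepted.
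\item[(ii)] For a completed epoch with $n=2^m\ge n_0$ and an independent tuple $\cX$ distributed as $\cX_1$,
\[
n\,\Pp(u_m(\cX)>y)\le\begin{cases}\tO(d+1/y)&\text{if }y\ge a/n,\\ 2&\text{if }y\ge a'/n.\end{cases}
\]
\end{enumerate}
\end{lem}

The usual potential argument would give $d/y$ in place of $1/y$ in (ii). This improvement removes the dimension from the term $(hT)^{1/3}$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By (F2) and a union bound over arms, each round has expected regret at most $C\Lambda S\sqrt{\lambda_{\max}(M)}$. So the rounds $t<4n_0$ cost $\tO(d^2\sqrt{\lambda_{\max}(M)})$. Failure of the events in Lemmas~\ref{lem:prediction} and~\ref{lem:width}(i) costs $O(S)$. On these events, the remaining pilot rounds cost $\tO(d)$.

Work on these events, and consider a non-pilot round $t\ge4n_0$ in epoch $m+1$. Then $n=2^m\ge n_0$, so epoch $m$ was accepted. By Lemma~\ref{lem:prediction} and \eqref{eq:elim}, an optimal arm survives every elimination, and
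\[
\reg(t)\le4\omega\sqrt{u_m(\cX_t)} .
\]
If $\reg(t)\in(\rho/2,\rho]$, then $\Delta_t\le\rho$ and $u_m(\cX_t)>y:=\rho^2/(64\omega^2)$. The expected number of such rounds in the epoch is therefore at most $2n\min\{F(\rho),\Pp(u_m(\cX)>y)\}$. There are three cases.
\begin{itemize}
\item If $y<a/n$, then $n=\tO(d/\rho^2)$, and the number is $\tO(dF(\rho)/\rho^2)$.
\item If $y\ge a'/n$, the number is at most $4$.
\item Otherwise $n=\tO((d+N^2)/\rho^2)$ and $y\ge a/n$, so the number is
\[
\tO\big(\min\{(d+N^2)F(\rho)/\rho^2,\ d+\rho^{-2}\}\big).
\]
\end{itemize}
The number is also at most $2TF(\rho)$. Multiplying by $\rho\le2S$ bounds the regret of these rounds by $\tO(\Psi_T(F)+d)$. Now sum over the epochs and over $\rho=2S\cdot2^{-j}\ge1/T$. The rounds not covered have total regret at most $1$.
\end{proof}

\subsection{A matching lower bound}

Call $Q$ \emph{spherical} if it is invariant under all orthogonal maps. Then $M=\sigma^2I$ with $\sigma^2\le1/d$. The uniform law on the unit ball has $\sigma^2=1/(d+2)$.

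\begin{thm}\label{thm:lower}
There are $c_0,c\in(0,1)$, depending only on $\kappa$, such that the following holds. Let $Q$ be a spherical law on the unit ball with a log-concave density. Suppose that $F(\rho)/\rho$ is nonincreasing, $F(c_0\sigma)=1$, and $T\ge d/(c_0\sigma)^2$. Then every policy has
\[
\E R(T)\ge c\,\Psi_T(F)
\]
on some instance that satisfies Assumptions 1--4 with this $Q$ and $F$. This holds even if the policy knows $T$ and the joint law of the contexts.
\end{thm}

Every concave profile has $F(\rho)/\rho$ nonincreasing. The other two conditions reflect the scale of the problem: linear predictors have standard deviation at most $S\sigma$.

\begin{cor}[Minimax regret]\label{cor:minimax}
Under the conditions of Theorem~\ref{thm:lower}, the minimax regret lies between $c\Psi_T(F)$ and $\tO(\Psi_T(F))$. Moreover, up to a factor of two,
\begin{equation}\label{eq:closed}
\Psi_T(F)\asymp\sqrt{dT}\,F\big(\sqrt{d/T}\big)+\min\Big\{N\sqrt T\,F\big(N/\sqrt T\big),\ 1/\rho_T\Big\},
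\end{equation}
where $T\rho_T^2F(\rho_T)=1$. For $F(\rho)=\min\{1,h\rho\}$ with $h\ge1/(c_0\sigma)$, this has the order \eqref{eq:main}. For $F(\rho)=\min\{1,h\rho^\alpha\}$ with $0<\alpha<1$ and large $T$, it has the order $h(d+N^2)^{(1+\alpha)/2}T^{(1-\alpha)/2}$.
\end{cor}

\begin{proof}
Taking $\rho=c_0\sigma$ gives $\Psi_T(F)\ge d/\sigma\ge\max\{d,d^2\sigma\}$. So the additive terms in Theorem~\ref{thm:upper} are absorbed.

For \eqref{eq:closed}, split the numerator in $\Psi_T$ into its two terms. The function $T\rho F(\rho)$ is continuous and increasing, while $dF(\rho)/\rho$, $N^2F(\rho)/\rho$ and $1/\rho$ are nonincreasing. It crosses them at $\sqrt{d/T}$, $N/\sqrt T$ and $\rho_T$, respectively. The special cases follow by substitution.
\end{proof}

\begin{rem}
Take the logistic model, $d=2$, uniform marginals, a fixed large $h$, and $T=N^6$. The instances of Theorem~\ref{thm:lower} satisfy all six assumptions of Kim, Lee and Paik (2023) with constants independent of $N$, and they force regret $\Omega(N^2)$. The margin bound of that paper, at confidence level $\delta=1/T$, would give expected regret $O(\log^2N)$. Adding its exploration period $\mathcal T_*$ would give only $O(N\log N)$. Hence that bound cannot hold for any algorithm. Its proof uses a martingale truncation lemma for which the same paper records a counterexample.
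\end{rem}

The idea of the lower bound is that a slab of relative width $1/N$ has enough mass to supply one arm in every round. We couple the arms so that this arm is almost always the best. Playing it reveals only $N^{-2}$ times the usual information about the coefficient across the slab. That coefficient then decides a small fraction of near ties.

The same effect arises in a simple model with one user vector per round, and it persists as $T\to\infty$.

\begin{thm}\label{thm:rotation}
Let $\xi_t$ be i.i.d.\ uniform on the unit ball of $\R^3$. For every $N\ge C$ there are orthogonal matrices $O_1,\dots,O_N$ such that the contexts $X_{i,t}=O_i\xi_t$ have the following property. For each $h\ge CN^2$ and all sufficiently large $T$, every policy has
\[
\E R(T)\ge c\,hN^2\log T
\]
for some $\beta^*$ that satisfies Assumptions 1--4 with $F(\rho)=\min\{1,h\rho\}$.
\end{thm}

\section*{References}
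\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Abbasi-Yadkori, Y.; P\'al, D.; Szepesv\'ari, C. 2011. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}.

Bae, S.; Lee, D. 2026. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.

Ball, K. 1988. Logarithmically concave functions and sections of convex sets in $\R^n$. \emph{Studia Mathematica} 88.

Bastani, H.; Bayati, M. 2020. Online decision making with high-dimensional covariates. \emph{Operations Research} 68.

Borell, C. 1974. Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik} 12.

Carbery, A.; Wright, J. 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters} 8.

Chakraborty, S.; Roy, S.; Tewari, A. 2023. Thompson sampling for high-dimensional sparse linear contextual bandits. \emph{ICML}.

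Gill, R.; Levit, B. 1995. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Goldenshluger, A.; Zeevi, A. 2013. A linear response bandit problem. \emph{Stochastic Systems} 3.

Hamidi, N.; Bayati, M. 2020. A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152.

Han, Y.; Zhou, Z.; Zhou, Z.; Blanchet, J.; Glynn, P.; Ye, Y. 2020. Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.

Jun, K.-S.; Jain, L.; Mason, B.; Nassif, H. 2021. Improved confidence bounds for the linear logistic model and applications to bandits. \emph{ICML}.

Kannan, S.; Morgenstern, J.; Roth, A.; Waggoner, B.; Wu, Z.~S. 2018. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. \emph{NeurIPS}.

Kato, M.; Ito, S. 2024. LC-Tsallis-INF: generalized best-of-both-worlds linear contextual bandits. arXiv:2403.03219.

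Kim, S.-J.; Oh, M. 2024. Local anti-concentration class: logarithmic regret for greedy linear contextual bandit. \emph{NeurIPS}.

Kim, W.; Lee, K.; Paik, M.~C. 2023. Double doubly robust Thompson sampling for generalized linear contextual bandits. \emph{AAAI}. arXiv:2209.06983.

Klartag, B.; Lehec, J. 2025. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geometric and Functional Analysis} 35.

Li, K.; Yang, Y.; Narisetty, N. 2021. Regret lower bound and optimal algorithm for high-dimensional contextual linear bandit. arXiv:2109.11612.

Li, L.; Lu, Y.; Zhou, D. 2017. Provably optimal algorithms for generalized linear contextual bandits. \emph{ICML}.

Lov\'asz, L.; Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms} 30.

Oh, M.; Iyengar, G.; Zeevi, A. 2021. Sparsity-agnostic Lasso bandit. \emph{ICML}.

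Ruan, Y.; Yang, J.; Zhou, Y. 2021. Linear bandits with limited adaptivity and learning distributional optimal design. \emph{STOC}.

Sawarni, A.; Das, N.; Barman, S.; Sinha, G. 2024. Generalized linear bandits with limited adaptivity. \emph{NeurIPS}.

Song, Y.; Zhou, M. 2022. Truncated LinUCB for stochastic linear bandits. arXiv:2202.11735.

Tropp, J. 2011. Freedman's inequality for matrix martingales. \emph{Electronic Communications in Probability} 16.

Yu, S.; Oh, M. 2026. Practical and optimal algorithm for linear contextual bandits with rare parameter updates. arXiv:2606.00984.

Zanette, A.; Dong, K.; Lee, J.; Brunskill, E. 2021. Design of experiments for stochastic contextual linear bandits. \emph{NeurIPS}.

\endgroup

\appendix

\section{Detailed proofs for Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:prediction}}

Fix a completed epoch $m$ and write $W=W_m$.

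\paragraph{Step 1. The pilot estimator.}
Put $e=\breve\beta-\beta^*$. Whether a round belongs to $\cP$ is decided before its reward is seen. The first-order condition for $\breve\beta$ and (F5) therefore give, with probability at least $1-e^{-\Lambda}$,
\[
\kappa\sum_{s\in\cP}(x_s^\top e)^2\le\sum_{s\in\cP}\eta_sx_s^\top e\le\sqrt{3d\Lambda}\,\|e\|_V .
\]
Thus $\|e\|_V^2\le4S^2+\kappa^{-1}\sqrt{3d\Lambda}\|e\|_V$. It follows that $\|e\|_V\le r$, and hence $\|\breve\beta-\beta^*\|_G\le3S$.

\paragraph{Step 2. The linear term.}
Condition on all contexts, on the earlier epochs, and on the pilot rewards. The actions within an epoch do not depend on the rewards of that epoch. So the design, $G$, $\breve\beta$ and the outcome of \eqref{eq:test} are now fixed, and the noises $\eta_s$, $s\in\cE$, are independent and $1$-sub-Gaussian. Assume that Step 1 succeeded and that \eqref{eq:test} holds. Let
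\[
H=G+\sum_{s\in\cE}\mu'(x_s^\top\beta^*)x_sx_s^\top,\qquad g=\sum_{s\in\cE}\eta_sx_s+G(\breve\beta-\beta^*).
\]
Since $H\succeq\kappa W$, we have $\|H^{-1}x\|_W\le\kappa^{-1}\|x\|_{W^{-1}}$. With probability at least $1-2NTe^{-\Lambda}$, every context $x=X_{i,t}$ then satisfies
\begin{equation}\label{eq:linear}
|x^\top H^{-1}g|\le(\sqrt{2\Lambda}+3S)\|H^{-1}x\|_W\le\tfrac\omega2\|x\|_{W^{-1}} .
\end{equation}

\paragraph{Step 3. The remainder.}
Define
\[
\zeta_s(e)=\mu(x_s^\top(\beta^*+e))-\mu(x_s^\top\beta^*)-\mu'(x_s^\top\beta^*)x_s^\top e,
\]
so that $|\zeta_s(e)|\le(x_s^\top e)^2/2$. The score equation of \eqref{eq:refit} at $\beta^*+e$ reads $He=g-\sum_{s\in\cE}\zeta_s(e)x_s$.

For $z\in\R^{\cE}$ with $\|z\|_2\le\kappa\omega/2$, put $e(z)=H^{-1}(g-\sum_sz_sx_s)$. By \eqref{eq:linear} and Cauchy--Schwarz, every context $x$ satisfies
\begin{equation}\label{eq:fixed}
|x^\top e(z)|\le\tfrac\omega2\|x\|_{W^{-1}}+\|z\|_2\|H^{-1}x\|_W\le\omega\|x\|_{W^{-1}} .
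\end{equation}
Apply this to the design points. By \eqref{eq:test},
\[
\|\zeta(e(z))\|_2\le\frac{\omega^2}2\Big(\sum_{s\in\cE}\ell_s^2\Big)^{1/2}\le\frac{\kappa\omega}2 .
\]
Brouwer's theorem gives a fixed point $z=\zeta(e(z))$. Then $\beta^*+e(z)$ solves the score equation, so it equals $\widehat\beta_m$ by strict convexity. Now \eqref{eq:fixed} and a union bound over epochs prove the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:width}}

Write $\tilde x=M^{-1/2}x$ and $\tilde B=M^{-1/2}BM^{-1/2}$. Then $\|x\|_{B^{-1}}=\|\tilde x\|_{\tilde B^{-1}}$. Since $M\preceq I$, the inequality $B\succeq I$ implies $\tilde B\succeq I$. By (F2), except with probability $NTe^{-\Lambda}$, all contexts satisfy $\|\tilde X_{i,t}\|_2^2\le D:=C\Lambda^2d$.

\paragraph{Step 1. Gram matrices under adaptive selection.}
Let $J$ be a fixed block of $n'$ rounds. Let $\chi_s\in\{0,1\}$ be determined by $\cH_{s-1}$ and $\cX_s$, and put $B=I+\sum_{s\in J}\chi_sx_sx_s^\top$. We claim that, except with probability $2de^{-\Lambda}$, the condition $\sum_{s\in J}(1-\chi_s)+\Lambda\le n'/4$ implies
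\begin{equation}\label{eq:gram}
\#\Big\{i:\lambda_i(\tilde B)<\frac{c_1n'}{\Lambda}\Big\}\le\Lambda,\qquad \tr\tilde B^{-1}\le\frac{C\Lambda(d+N^2)}{n'},
\end{equation}
where $c_1\in(0,1)$ is absolute.

To see this, consider the random measure
\[
\nu_0=\sum_{s\in J}\Pp(\chi_s=1,\ x_s\in\cdot\mid\cH_{s-1})\le n'NQ .
\]
By (F4) applied to the scalars $1-\chi_s$, the condition implies that $\nu_0$ has mass at least $n'/2$. Its normalization $\nu$ then satisfies $\nu\le2NQ$. By (F4) applied to $\chi_sx_sx_s^\top$, we have $\Lambda B\succeq(n'/4)\E_\nu[XX^\top]$. After whitening, Lemma~\ref{lem:selection} with $K=2N$ gives \eqref{eq:gram}.

We use this claim twice per epoch. Let $\Omega$ be the event that all these applications and the norm bound succeed. Then $\Pp(\Omega^c)\le T^{-2}$.

For an epoch with $n=2^m$, put $\tau=c_1n/(2\Lambda)$ and $n_{\cP}=4\Lambda^2r^2/\epsilon^2=\tO(d)$. Choose $n_0=\tO(d^2)$ so that $n\ge n_0$ implies
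\begin{equation}\label{eq:n0}
\frac{4D}{\tau}\le\frac{\epsilon^2}{r^2},\qquad n_{\cP}+\Lambda\le\frac n8,\qquad \frac{dD}{\tau}\le\frac{\kappa^2}{2\omega^2}.
\end{equation}
In particular, $0\le\log\tau\le\Lambda$.

\paragraph{Step 2. Pilot rounds.}
Work on $\Omega$. Apply Step 1 to the first $n-1$ rounds with $\chi_s=1$. At the start of the epoch, $\tilde V$ has at most $\Lambda$ eigenvalues below $\tau$. Lemma~\ref{lem:potential} with $y=\epsilon^2/r^2$ shows that the epoch has at most $n_{\cP}$ pilot rounds.

\paragraph{Step 3. Acceptance.}
Apply Step 1 to the first half of a completed epoch, with $\chi_s=\mathbb I(s\in\cE)$. Its condition holds by Step 2 and \eqref{eq:n0}. So \eqref{eq:gram} holds with $n'=n/2$ for the value of $U$ at mid-epoch. It also holds for the larger matrix $W_m$.

Let $\ell'_s$ be the part of $\ell_s=\|\tilde x_s\|^2_{\tilde W_m^{-1}}$ that comes from eigenvalues of $\tilde W_m$ below $\tau$. Then $\ell_s\le D/\tau+\ell_s'$. Each eigenvector contributes at most $1$ to $\sum_{s\in\cE}\ell_s$. Hence $\sum_s\ell_s\le d$ and $\sum_s\ell_s'\le\Lambda$. Moreover $\ell_s\le r^2\|x_s\|^2_{V^{-1}}\le\epsilon^2$, because $s$ was not a pilot round and $V$ only grows. Therefore
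\[
\sum_{s\in\cE}\ell_s^2\le\frac{dD}\tau+\Lambda\epsilon^2\le\frac{\kappa^2}{\omega^2}.
\]
This proves (i).

\paragraph{Step 4. The two tails.}
Given $W_m$, (F2) shows that $u_m(\cX)\le C\Lambda^2\tr\tilde W_m^{-1}$ except with probability $Ne^{-\Lambda}$. Together with \eqref{eq:gram}, this proves the second bound in (ii) with $a'=C\Lambda^3(d+N^2)$.

For the first bound, let $t$ be in the second half of the epoch, and let $U_t\preceq W_m$ be the value of $U$ before round $t$. Both $U_t$ and the rule $A_m$ are determined by $\cH_{t-1}$. The pairs $(\cH_{t-1},\cX)$ and $(\cH_{t-1},\cX_t)$ have the same law. Hence
\begin{align*}
\Pp(u_m(\cX)>y)&\le\Pp\Big(\max_{i\in A_m(\cX_t)}\|X_{i,t}\|^2_{U_t^{-1}}>y\Big)\\
&\le\Pp(t\in\cP)+\Pp\big(t\in\cE,\ \|x_t\|^2_{U_t^{-1}}>y\big).
\end{align*}
Sum over these $n/2$ rounds. On $\Omega$, use Step 2, and use Lemma~\ref{lem:potential} started from $\tilde U$ at mid-epoch. For $y\ge4D/\tau$ this gives
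\[
\frac n2\,\Pp(u_m(\cX)>y)\le n_{\cP}+\frac{4\Lambda^2}{\min\{y,1\}}+1 .
\]
This is the first bound in (ii), with $a=8\Lambda D/c_1$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

For $\rho\ge c_0\sigma$, the expression in $\Psi_T(F)$ is at most $(d+1)/(c_0\sigma)$. At $\rho=c_0\sigma$, it is at least $d/(c_0\sigma)$. It therefore suffices to fix $\rho\le c_0\sigma$ and to prove the two lower bounds
\begin{gather}
c\min\{T\rho F(\rho),\ dF(\rho)/\rho\},\label{eq:lb1}\\
c\min\big\{T\rho F(\rho),\ \min\{1,N^2F(\rho)\}/\rho\big\}.\label{eq:lb2}
\end{gather}
For $N<24$, the first implies the second.

Put $\gamma=\rho/\sigma\le c_0\le1/2$ and $p=\kappa F(\rho)/14$. The hypotheses on $F$ give, for all $x>0$,
\begin{equation}\label{eq:F}
F(x)\ge F(\rho)\min\{1,x/\rho\},\qquad F(x)\ge\min\{1,x/(c_0\sigma)\}.
\end{equation}
In particular, $\gamma\le F(\rho)$.

All our parameters have the form $\beta^*=(1/2,v)$ with $v\in\R^{d-1}$ and $\|v\|_2=\gamma$. Write $X=(Z,X_\perp)\sim Q$ accordingly. By (F1), the density $f_1$ of $Z$ is at most $1/\sigma$, and so $m_1:=\E|Z|\ge\sigma/4$. The \emph{linear gap} is the difference between the two largest linear predictors. The gap $\Delta_t$ is at least $\kappa$ times the linear gap.

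In each coupling below, the $N$ vectors are assigned to the arms in uniformly random order. Every arm then has law $Q$ as soon as the average of the $N$ laws is $Q$.

\paragraph{Step 1. Two elementary couplings.}
Draw $X_\perp$. In the \emph{mirror coupling}, draw $Z^+$ from the top $2/N$ of the conditional law of $Z$ given $X_\perp$. If $N>2$, draw $Z^-$ conditionally independently from the remaining part. The contexts are
\[
(Z^+,X_\perp),\qquad(Z^+,-X_\perp),\qquad\text{and $N-2$ copies of }(Z^-,X_\perp).
\]
In the \emph{top coupling}, use the top $1/N$ instead. The contexts are $(Z^+,X_\perp)$ and $N-1$ copies of $(Z^-,X_\perp)$. Both couplings have marginal $Q$, by symmetry.

The density $f$ of $Q$ is radially nonincreasing, so
\[
\E\sup_zf(z\mid X_\perp)=\int f(0,x_\perp)\,dx_\perp=f_1(0)\le1/\sigma .
\]
Thus $\Pp(Z^+-Z^-\le x)\le3x/\sigma$ in both couplings. In the top coupling, the linear gap is $(Z^+-Z^-)/2$. It is at most $x$ with probability at most $6x/\sigma$. In the mirror coupling, the linear gap is at least $\min\{2|v^\top X_\perp|,(Z^+-Z^-)/2\}$, where the second term is absent if $N=2$. It is at most $x$ with probability at most $7x/\rho$.

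Call a coupling a \emph{background} if its linear gap is at most $x$ with probability at most $440x/\sigma$, for all $x>0$. Mix the mirror coupling, with weight $p$, and a background. Then
\[
\Pp(\Delta_t\le x)\le p\min\Big\{1,\frac{7x}{\kappa\rho}\Big\}+\frac{440x}{\kappa\sigma}.
\]
Set $c_0=\kappa/880$. By \eqref{eq:F}, each term is at most $F(x)/2$ for $x\le c_0\sigma$. For larger $x$ we have $F(x)=1$. So every such mixture satisfies Assumption 4.

\paragraph{Step 2. Proving \eqref{eq:lb1}.}
Use the top coupling as the background, and draw $v$ uniformly from $\{\pm\gamma/\sqrt{d-1}\}^{d-1}$. All arms in a round share $X_\perp$ up to sign. Comparison with $v=0$ and the chain rule therefore bound the mutual information by $I(v;\cH_{t-1})\le(t-1)\rho^2/2$.

Let $\bar v=\E[v\mid\cH_{t-1}]$. Pinsker's inequality and the independence of the coordinates of $v$ give
\[
\E\|\bar v\|_2^2\le\frac{2\gamma^2}{d-1}\sum_jI(v_j;\cH_{t-1})\le\frac{\gamma^2(t-1)\rho^2}{d-1}.
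\]
Hence $\E\|\bar v\|_2\le\gamma/2$ whenever $t-1\le(d-1)/(4\rho^2)$.

In a mirror round, $\reg(t)\ge\kappa(|v^\top X_\perp|-v^\top x_{t,\perp})$, where $x_{t,\perp}=\pm X_\perp$. Conditionally on such a round, spherical symmetry gives
\[
\E|v^\top X_\perp|=m_1\gamma,\qquad \E[v^\top x_{t,\perp}]=\E[\bar v^\top x_{t,\perp}]\le m_1\E\|\bar v\|_2 .
\]
So each of these rounds $t$ has Bayes regret at least $\kappa pm_1\gamma/2\ge\kappa p\rho/8$. Summing over them proves \eqref{eq:lb1}.

\paragraph{Step 3. A background that hides one direction.}
Let $N\ge24$ and $\beta_\pm=(1/2,\pm\gamma,0,\dots,0)$. The law of the first two coordinates of $X$ is radially nonincreasing. It is therefore the law of $Lq$, where $q$ is uniform on the unit disc and $L>0$ is independent of $q$. The first coordinate of $q$ has density at most $2/\pi$, with equality at $0$. Together with (F1) and (F2), this gives
\[
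\E[1/L]\le\frac{\pi}{2\sigma},\qquad\E L^2=4\sigma^2,\qquad\E L^3\le C\sigma^3 .
\]
All arms will share $L$. We couple their points in the disc, and then draw the other $d-2$ coordinates of each arm from the conditional law under $Q$.

Regard $\beta_\pm$ as vectors in the plane, and let $e_\pm=\beta_\pm/\|\beta_\pm\|_2$. Call $q=(z,w)$ \emph{polar} if $1-z\le128\gamma^2$. Define two maps of the disc into itself by
\[
(\varphi_1(q),\varphi_2(q))=\begin{cases}\Big(\big(\frac{1+z}2,\frac{4w}N\big),\ q\Big)&\text{if $q$ is not polar},\\[4pt] \Big(\frac{q+e_+}2,\ \frac{q+e_-}2\Big)&\text{if $q$ is polar}.\end{cases}
\]
The arms receive $\varphi_1(q)$, $\varphi_2(q)$, and $N-2$ copies of $q$. We must choose the law of $q$ so that the average of these $N$ laws is uniform.

For a density $g$ with respect to the uniform law, let $\mathcal Kg$ be the sum of the densities of its images under $\varphi_1$ and $\varphi_2$. The four affine pieces have inverse Jacobians $N/2$, $1$, $4$ and $4$. So $\mathcal K$ is a positive linear operator on $L^\infty$ with norm at most $N/2+9<N-2$. Consequently
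\[
g\mapsto\frac{N-\mathcal Kg}{N-2}
\]
is a contraction of $\{0\le g\le N/(N-2)\}$ into itself. Its fixed point satisfies $(N-2)g+\mathcal Kg=N$. Integrating shows that $g$ is a probability density. Drawing $q$ from $g$ therefore gives every arm the law $Q$ exactly. Note that $g\le2$.

We now check that this coupling is a background. By symmetry of the formulas, it suffices to consider $\beta_+$. If $q$ is not polar, then $w^2\le2(1-z)$ gives
\begin{equation}\label{eq:advantage}
\beta_+^\top(\varphi_1(q)-q)\ge\frac{1-z}4-\gamma\sqrt{2(1-z)}\ge\frac{1-z}8 .
\end{equation}
If $q$ is polar, then $\varphi_1(q)$ beats $q$ by at least $(1-e_+^\top q)/4$, and it beats $\varphi_2(q)$ by at least $\gamma^2$.

For a unit vector $e$, we have $\Pp(1-e^\top q\le x)\le2x$. In particular, $q$ is polar with probability at most $256\gamma^2$, which is at most $256x$ when $\gamma^2\le x$. So the linear gap is at most $Lx$ with probability at most $(16+8+256)x$. Averaging over $L$, the linear gap is at most $x$ with probability at most $280x\,\E[1/L]\le440x/\sigma$.

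\paragraph{Step 4. Proving \eqref{eq:lb2}.}
Mix the mirror coupling with the background of Step 3. Let $\bar R=\E_+R(T)$ be the regret under $\beta_+$. Playing $x$ adds at most $2\gamma^2(x^{(2)})^2$ to the divergence between the laws of the history under $\beta_+$ and $\beta_-$, where $x^{(2)}$ is the second coordinate. We bound $(x_t^{(2)})^2$ in four cases.
\begin{itemize}
\item In a mirror round, it is the same for all arms and has mean $\sigma^2$.
\item In a polar round, it is at most $256\gamma^2L^2$.
\item If $\varphi_1(q)$ is played in a non-polar round, it is at most $16L^2/N^2$.
\item If $q$ is played in a non-polar round, then $L\le\sigma/\gamma+\gamma L^2/\sigma$ and \eqref{eq:advantage} give
\[
(x_t^{(2)})^2\le2L^2(1-z)\le\frac{16\sigma}{\kappa\gamma}\reg(t)+\frac{4\gamma}{\sigma}L^3 .
\]
\end{itemize}
Recall that $p,\gamma\le F(\rho)$ and $\gamma\sigma=\rho$. The divergence between the two laws of $\cH_{t-1}$ is therefore at most
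\[
C_1\big\{(t-1)\rho^2(F(\rho)+N^{-2})+\rho\bar R\big\},
\]
where $C_1$ depends only on $\kappa$.

If $\bar R\ge1/(4C_1\rho)$, then \eqref{eq:lb2} holds. Otherwise, the divergence is at most $1/2$ whenever
\[
t-1\le\frac1{4C_1\rho^2(F(\rho)+N^{-2})}.
\]
By Pinsker's inequality, the total variation distance is then at most $1/2$. In a mirror round, every arm has regret at least $2\kappa\gamma|X^{(2)}|$ under one of $\beta_\pm$. Hence, for each such $t$,
\[
\E_+\reg(t)+\E_-\reg(t)\ge\kappa p\gamma m_1\ge\kappa p\rho/4 .
\]
Sum over these rounds and use $F/(F+N^{-2})\ge\frac12\min\{1,N^2F\}$. This proves \eqref{eq:lb2}. \qed

\section{Proof of Theorem~\ref{thm:rotation}}

The passage from estimation error to logarithmic regret through the van Trees inequality follows Goldenshluger and Zeevi (2013).

Put $p=N^{-2}$, and write a generic user vector as $\xi=(\xi_1,\xi_2,\xi_3)$. There are $N-1$ \emph{ordinary} arms, which rotate $(\xi_1,\xi_2)$ by the angle $-\vartheta$ for
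\[
\vartheta\in\{-p,p\}\cup\{2\pi j/(N-2):1\le j\le N-3\}.
\]
The \emph{special} arm has context $(\xi_1,\xi_3,\xi_2)$. Take $\beta^*=s(\cos\psi,\sin\psi,0)$ with $\psi\in[0,p^2]$ and $0<s\le1$. The linear predictors are $s\xi^\top v_\vartheta$ and $s\xi^\top v_*$, where
\[
v_\vartheta=(\cos(\psi+\vartheta),\sin(\psi+\vartheta),0),\qquad v_*=(\cos\psi,0,\sin\psi).
\]

\paragraph{Step 1. The margin.}
The two best arms are either adjacent ordinary arms, or the special arm and an ordinary one. There are fewer than $2N$ such pairs $(v,v')$. The three pairs among $v_p,v_{-p},v_*$ are at distance at least $cp$, and all others are at distance at least $c/N$. Also $\Pp(|\xi^\top(v-v')|\le x)\le Cx/\|v-v'\|_2$. A union bound gives $\Pp(\Delta_t\le x)\le C_2N^2x/s$. We set $s=C_2N^2/h$.

\paragraph{Step 2. Small regret requires accurate estimation.}
Let $\Gamma(\psi,\xi)=\xi^\top v_*-\max_\vartheta\xi^\top v_\vartheta$. Comparison with the arms $\pm p$ gives $\Gamma\le C_3p^2-p|\xi_2|$ for an absolute constant $C_3$. So $\Gamma\le-p^2$ outside the slab
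\[
\mathcal S=\{|\xi_2|<(C_3+1)p\},
\]
which has probability at most $Cp$.

Now let $\xi$ lie in the closure of $\mathcal S$, with $\xi_1,\xi_3\in[1/3,1/2]$. For large $N$, the best ordinary arm is one of $\pm p$. Hence
\[
\Gamma=\xi_1\cos\psi+\xi_3\sin\psi-(\xi_1\cos\psi+\xi_2\sin\psi)\cos p-|\xi_2\cos\psi-\xi_1\sin\psi|\sin p .
\]
This function increases in $\psi$ with slope $\xi_3+O(p)\ge1/4$, and it is $2p$-Lipschitz in $\xi_2$. It is positive at $\xi_2=0$ and negative at the edge of the slab.

Take $\psi<\psi'$ and put $\delta=\psi'-\psi$. For each $(\xi_1,\xi_3)$, the function $\Gamma((\psi+\psi')/2,\cdot)$ has a zero in $\xi_2$. Its absolute value is therefore at most $\delta/16$ on an interval of length $\delta/(32p)$ inside the slab. On that interval, $\Gamma(\psi,\xi)\le-\delta/16$ and $\Gamma(\psi',\xi)\ge\delta/16$. So the expected one-round regret $\mathcal L(\pi,\psi)$ of any decision rule $\pi$ satisfies
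\[
\mathcal L(\pi,\psi)+\mathcal L(\pi,\psi')\ge cs\delta^2/p .
\]
Let $\pi_t$ be the rule used in round $t$, which is determined by $\cH_{t-1}$. Let $\widehat\psi_t$ be the least minimizer of the continuous function $\mathcal L(\pi_t,\cdot)$ on $[0,p^2]$. Then
\begin{equation}\label{eq:quad}
\mathcal L(\pi_t,\psi)\ge csN^2(\widehat\psi_t-\psi)^2 .
\end{equation}

\paragraph{Step 3. Information accumulates slowly.}
Give $\psi$ a prior density proportional to $\sin^2(\pi\psi/p^2)$, whose Fisher information is at most $CN^8$. Let $\bar R$ be the Bayes regret over $T$ rounds. Playing the arm with vector $v$ yields Fisher information at most $s^2(\xi^\top\partial_\psi v)^2$.

For an ordinary arm, put $L=\|(\xi_1,\xi_2)\|_2\le1$. Some ordinary arm has $\xi^\top v_\vartheta\ge L-CN^{-2}$. Therefore
\[
(\xi^\top\partial_\psi v)^2=L^2-(\xi^\top v)^2\le2(L-\xi^\top v)\le\frac{2\,\reg(t)}{\kappa s}+\frac C{N^2}.
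\]
The special arm yields information at most $s^2$. When it is played, either $\xi\in\mathcal S$ or the regret is at least $\kappa sp^2$. Thus the prior average of the Fisher information in $\cH_{t-1}$ is at most $C(s^2tN^{-2}+sN^4\bar R)$.

By (F6) and \eqref{eq:quad},
\[
\bar R\ge\frac{cN^4}{s}\sum_{t=1}^T\frac1{t+t_0},\qquad t_0=\frac{N^6\bar R}{s}+\frac{N^{10}}{s^2}.
\]
If $\bar R\ge\sqrt T$, the theorem holds for large $T$. Otherwise $t_0=O(\sqrt T)$, and the sum is at least $(1/2-o(1))\log T$. Since $N^4/s=hN^2/C_2$, the proof is complete. \qed

\section{Technical lemmas}\label{app:facts}

We use the fact that linear images of log-concave laws are log-concave, together with the following results.

\begin{description}
\item[(F1)] (Klartag and Lehec 2025, in the form for densities going back to Ball 1988.) A log-concave density on $\R^j$ with mean zero and identity covariance is at most $C^j$. For $j=1$ it is at most $1$ (Lov\'asz and Vempala 2007).

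\item[(F2)] (Borell 1974.) If $X$ is log-concave, $A\succeq0$ and $x\ge1$, then $\Pp(\|X\|_A^2>Cx^2\,\E\|X\|_A^2)\le e^{-x}$.

\item[(F3)] (Carbery and Wright 2001.) If $Z$ is a real log-concave variable with $\E Z^2=1$, then $\Pp(|Z|\le x)\le Cx$ for all $x>0$.

\item[(F4)] (A consequence of the supermartingale argument of Tropp 2011.) Let $0\preceq Z_s\preceq I_d$ be a finite adapted sequence, and let $\bar Z_s$ be the conditional mean of $Z_s$ given the past. With probability at least $1-de^{-\Lambda}$,
\[
\tfrac12\sum_s\bar Z_s\preceq\sum_sZ_s+\Lambda I .
\]
Indeed, $e^{-Z_s}\preceq I-Z_s/2$ implies that the logarithm of the conditional mean of $e^{-Z_s}$ is at most $-\bar Z_s/2$. By Lieb's theorem, $\tr\exp\sum_s(\bar Z_s/2-Z_s)$ is then a supermartingale, and Markov's inequality applies.

\item[(F5)] (Abbasi-Yadkori, P\'al and Szepesv\'ari 2011, Theorem 1.) Let $z_1,\dots,z_T$ be predictable with $\|z_s\|_2\le1$, let $\eta_s$ be conditionally $1$-sub-Gaussian, and let $V=I+\sum_sz_sz_s^\top$. With probability at least $1-e^{-\Lambda}$,
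\[
\Big\|\sum_s\eta_sz_s\Big\|^2_{V^{-1}}\le2\Lambda+d\log(1+T).
\]

\item[(F6)] (The van Trees inequality; Gill and Levit 1995.) Consider a smooth one-parameter model with Fisher information $\mathcal I(\psi)$. Let the prior have an absolutely continuous density on a compact interval, vanishing at the endpoints, with Fisher information $\mathcal I_0$. Then every estimator satisfies $\E(\widehat\psi-\psi)^2\ge1/(\E\,\mathcal I(\psi)+\mathcal I_0)$.
\end{description}

\section{Limitations}

\begin{enumerate}
\item The upper and lower bounds match in $d$, $N$, $T$ and the margin only up to logarithmic factors. The dependence on $S$ and $\kappa$ has not been optimized, and the algorithm needs to know $S$.
\item The upper bound covers all log-concave marginals and all margin profiles. The lower bound requires a spherical marginal and a profile with $F(\rho)/\rho$ nonincreasing. In particular, optimality is not proved for margin exponents $\alpha>1$.
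\item The constants in \texttt{PRE-GLM} were chosen for the proof, and the algorithm has not been evaluated empirically.
\end{enumerate}

\end{document}
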